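\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[prop]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pm}{\mathcal{P}_{\mu}}
\allowdisplaybreaks

\begin{document}

\title{Orders of Existence of the Generalized R\'{e}nyi Divergence Between Two Given Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized R\'{e}nyi divergence associated with a deformed exponential $\varphi$ is defined by a normalization equation, which is always solvable under a known integrability condition. Assuming that this condition fails, we ask at which orders in $(0,1)$ the divergence between two given distributions exists. For any $\sigma$-finite measure, the possible sets of orders are exactly the $G_{\delta}$ subsets of $(0,1)$, apart from one explicit degenerate case. If $\varphi$ is positive, each of these sets occurs for a dense set of pairs, and a generic pair has no divergence of any order in $(0,1)$. If the measure is non-atomic and $\varphi$ is strictly convex, we characterize completely the divergence as a function of its order. An example shows that this last characterization does not extend to the counting measure.
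\end{abstract}

\section{Introduction}

R\'{e}nyi divergence \cite{Renyi} assigns to two probability distributions a whole function, whose variable is the order $\alpha$. Many of its uses, such as the computation of error exponents in hypothesis testing, involve an optimization or a limit in this variable \cite{Erven}. These operations rely on the good behavior of the function: for two positive densities, it is finite and analytic on $(0,1)$.

Deformed exponentials were introduced by Naudts \cite{Naudts}, and Vigelis and Cavalcante \cite{VC} used them to construct the $\varphi$-families of probability distributions. In that framework, de Souza, Vigelis and Cavalcante \cite{Souza} defined a generalized R\'{e}nyi divergence through the solution of a normalization equation. Vigelis, de Andrade and Cavalcante \cite{VAC} studied when this equation is solvable for \emph{all} pairs of distributions. Their criterion, condition \eqref{eq:cond} below, does not involve the order. This suggests a question about a \emph{single} pair. If its divergence exists at one order, does it exist at the others, or at least on an interval? More generally, which functions of the order can the divergence be?

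We show that, when the criterion fails, there is almost no relation between different orders. Apart from one degenerate case, the sets of orders at which the divergence exists are precisely the $G_{\delta}$ subsets of $(0,1)$, that is, the countable intersections of open sets (Proposition~\ref{prop:tri}). Thus the divergence may exist exactly at the irrational orders, but never exactly at the rational ones. This holds for every $\sigma$-finite measure. For a positive deformed exponential, each such set occurs arbitrarily close to any pair of distributions (Proposition~\ref{prop:dense}). For a non-atomic measure and a strictly convex deformed exponential, again violating the criterion, we find all the functions of the order that occur (Proposition~\ref{prop:char}).

The closest earlier result is \cite[Proposition 3]{VAC}, whose proof produces, for non-atomic measures, pairs for which the divergence fails to exist at all orders at once. We borrow from it the idea of shifting a function to its threshold of integrability. The normalizing function of a $\varphi$-family was examined near the boundary of its domain, without the criterion, in \cite{AVVC}. In other treatments the normalizing function exists everywhere because of a growth assumption \cite{MP}, or its existence and smoothness are part of the definition of the model \cite{MT}. Related failures of normalization are known in the minimization of convex integral functionals \cite{CM} and for transient potentials on countable Markov shifts \cite{Sarig}. Realization of prescribed convex functions has been studied for the pressure of finite shifts \cite{KQ}. We know of no earlier description of the set of orders, or of the resulting functions. In the rest of this section we fix the notation and derive the necessary conditions.

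Let $(T,\Sigma,\mu)$ be a $\sigma$-finite measure space with $\mu(T)>0$, and let $\Pm$ be the set of positive probability densities, with the $L^{1}$ distance. A \emph{deformed exponential} is a convex function $\varphi\colon\R\to[0,\infty)$ with limits $0$ at $-\infty$ and $\infty$ at $\infty$. We write
\[
a=\inf\{u:\varphi(u)>0\}\in[-\infty,\infty).
\]
Then $\varphi$ is an increasing bijection from $(a,\infty)$ onto $(0,\infty)$, with inverse $\varphi^{-1}$. We fix a measurable function $u_{0}\colon T\to(0,\infty)$. For $p,q\in\Pm$, $\alpha\in[0,1]$ and $\lambda\in\R$, put
\[
F_{p,q}(\alpha,\lambda)=\int_{T}\varphi\bigl(\alpha\varphi^{-1}(p)+(1-\alpha)\varphi^{-1}(q)+\lambda u_{0}\bigr)d\mu.
\]
The generalized R\'{e}nyi divergence of order $\alpha\in(0,1)$ is given by
\begin{equation}
\mathcal{D}_{\varphi}^{(\alpha)}(p\parallel q)=\frac{\kappa(\alpha)}{\alpha(1-\alpha)},\qquad\text{where }F_{p,q}(\alpha,\kappa(\alpha))=1.\label{eq:def}
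\end{equation}
We denote by $E(p,q)$ the set of $\alpha\in(0,1)$ for which such a number $\kappa(\alpha)$ exists. The criterion of \cite{VAC} requires that, for every measurable $c\colon T\to\R$,
\begin{equation}
\int_{T}\varphi(c)d\mu<\infty\quad\Longrightarrow\quad\int_{T}\varphi(c+\lambda u_{0})d\mu<\infty\ \text{ for all }\lambda>0.\label{eq:cond}
\end{equation}

Whether or not $\kappa(\alpha)$ exists, we can consider the largest admissible shift and the mass that it produces:
\[
k_{p,q}(\alpha)=\max\{\lambda:F_{p,q}(\alpha,\lambda)\leq1\},\qquad m_{p,q}(\alpha)=F_{p,q}(\alpha,k_{p,q}(\alpha)).
\]

\begin{prop}\label{prop:basic}
The function $k_{p,q}$ is non-negative, concave and continuous on $[0,1]$, and vanishes at $0$ and $1$. The function $m_{p,q}\colon[0,1]\to(0,1]$ is lower semicontinuous, and equals $1$ at $0$ and $1$. Moreover,
\[
E(p,q)=\{\alpha\in(0,1):m_{p,q}(\alpha)=1\}.
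\]
This is a $G_{\delta}$ set, and $\kappa=k_{p,q}$ on it.
\end{prop}

\begin{proof}
We omit the subscripts. The function $F$ is convex, and is lower semicontinuous by Fatou's Lemma. It is non-decreasing in $\lambda$ and tends to $\infty$ with $\lambda$. Convexity of $\varphi$ gives $0<F(\alpha,0)\leq1$, with equality on the right for $\alpha\in\{0,1\}$. Hence $k$ is well-defined, non-negative, concave and upper semicontinuous. Such a function is continuous on $[0,1]$, and so $m$ is lower semicontinuous.

The integrand is positive at $\lambda=0$, and is strictly increasing in $\lambda$ wherever it is positive. Therefore $F(\alpha,\lambda)=1$ forces $\lambda=k(\alpha)$. This gives the values at $0$ and $1$ and the formula for $E(p,q)$. Finally, $E(p,q)$ is the intersection of the open sets $\{\alpha\in(0,1):m(\alpha)>1-1/n\}$.
\end{proof}

\section{Orders of Existence}

We will show that little can be added to Proposition~\ref{prop:basic} when condition \eqref{eq:cond} fails. The failure may be caused by $\varphi$, by $u_{0}$, or by the size of $\mu$.

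\begin{example}\label{exa:fail}
(a) Let $\varphi(u)=e^{(u+1)^{2}/2}$ for $u\geq0$ and $\varphi(u)=e^{u+1/2}$ for $u\leq0$. This function is strictly convex. If $\mu$ is non-atomic, then \eqref{eq:cond} fails for every $u_{0}$ \cite[Example 2]{Souza}. By \cite[Proposition 8]{VAC}, the same is true of any $\varphi$ such that $\limsup_{u\to\infty}\varphi(u)/\varphi(u-\lambda)=\infty$ for all $\lambda>0$.

(b) For $\varphi=\exp$, condition \eqref{eq:cond} says that multiplication by $e^{\lambda u_{0}}$ preserves integrability. It fails exactly when $u_{0}$ is not essentially bounded.

(c) For the Tsallis exponential $\varphi(u)=[1+(1-r)u]_{+}^{1/(1-r)}$ with $0<r<1$, and $u_{0}=1$, the choice $c=a$ shows that \eqref{eq:cond} fails if $\mu(T)=\infty$.
\end{example}

All our constructions start from the same object. Suppose that \eqref{eq:cond} fails for a function $c$. Let $\lambda_{0}$ be the supremum of those $\lambda$ for which $\varphi(c+\lambda u_{0})$ is integrable. Then $w=c+\lambda_{0}u_{0}$ satisfies
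\begin{equation}
\int_{T}\varphi(w-\delta u_{0})d\mu<\infty=\int_{T}\varphi(w+\delta u_{0})d\mu,\qquad\text{for all }\delta>0.\label{eq:critical}
\end{equation}
Given a function $w$ with this property, we call a measurable set \emph{tame} if it has finite measure and $w$ and $u_{0}$ are bounded on it. An \emph{exhaustion} is a non-decreasing sequence $\{A_{n}\}$ of tame sets with union $T$. We write
\[
W_{B}(x)=\int_{B}\varphi(w+xu_{0})d\mu.
\]
If $B$ is tame, then $W_{B}$ is finite, convex and non-decreasing on $\R$. The next lemma says that it can rise very abruptly near $x=0$.

\begin{lem}\label{lem:steep}
Let $w$ satisfy \eqref{eq:critical}, and let $\{A_{n}\}$ be an exhaustion.
\begin{enumerate}
\item[(a)] For every tame set $A$ and all $\delta,M>0$, there is a tame set $B$, disjoint from $A$, with $W_{B}(-\delta)\leq1/M$ and $W_{B}(\delta)\geq M$.
\item[(b)] Let $\varepsilon\in(0,1)$, and let $\delta_{j}>0$ decrease to $0$. For every sufficiently large $n_{0}$, there is a partition of $T$ into tame sets $B_{0}=A_{n_{0}},B_{1},B_{2},\dots$ such that the functions $W_{j}=W_{B_{j}}$ satisfy
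\begin{equation}
W_{j}(-\delta_{j})\leq2^{-j-1}\varepsilon\quad\text{and}\quad W_{j}(\delta_{j})\geq1,\qquad\text{for all }j\geq1.\label{eq:steep}
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:critical}, we have $W_{T\setminus A_{n}}(-\delta)\to0$ and $W_{A_{n}\setminus A}(\delta)\to\infty$, for every $\delta>0$ and every tame $A$. For (a), take $B=A_{n'}\setminus(A\cup A_{n})$, with first $n$ and then $n'$ large. For (b), take $B_{j}=A_{n_{j}}\setminus A_{n_{j-1}}$, where $n_{0}<n_{1}<\cdots$ are chosen successively so that $W_{T\setminus A_{n_{j}}}(-\delta_{j+1})\leq2^{-j-2}\varepsilon$ and, if $j\geq1$, also $W_{B_{j}}(\delta_{j})\geq1$.
\end{proof}

\subsection{General case}

In this subsection we make no assumption on the atoms of $\mu$.

\begin{prop}\label{prop:tri}
For any $\varphi$, $u_{0}$ and $\mu$, exactly one of the following cases occurs.
\begin{enumerate}
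\item[(i)] Condition \eqref{eq:cond} holds. Then $E(p,q)=(0,1)$ for all $p,q\in\Pm$.
\item[(ii)] We have $a>-\infty$ and $\int_{T}\varphi(a+\lambda u_{0})d\mu=\infty$ for all $\lambda>0$. Then $k_{p,q}=0$, and $E(p,q)$ is either empty or $(0,1)$, for all $p,q\in\Pm$. It is empty if $p\neq q$ and $\varphi$ is strictly convex on $(a,\infty)$.
\item[(iii)] Neither of the preceding hypotheses holds. Then a set $E\subseteq(0,1)$ equals $E(p,q)$ for some $p,q\in\Pm$ if, and only if, it is a $G_{\delta}$ set.
\end{enumerate}
\end{prop}

Parts (a) and (b) of Example~\ref{exa:fail} belong to case (iii), and part (c) belongs to case (ii). For positive $\varphi$, the pairs in case (iii) can be found everywhere.

\begin{prop}\label{prop:dense}
Assume that $\varphi>0$ and that condition \eqref{eq:cond} fails. For every $G_{\delta}$ set $E\subseteq(0,1)$, the pairs with $E(p,q)=E$ are dense in $\Pm\times\Pm$. The pairs with $E(p,q)=\emptyset$ contain a dense $G_{\delta}$ subset of $\Pm\times\Pm$.
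\end{prop}

Both results follow from a lemma on series of convex functions. When $\mu$ has atoms, we cannot adjust the size of a term $W_{j}$, nor use it twice. We therefore let the curve along which the mass is measured move during the construction.

Let $K$ be $[0,1]$ or $\R^{d}$. The function $\sigma(\theta)=(1+|\theta|^{2})^{1/2}$ is strictly convex and $1$-Lipschitz. We say that a function $G$ on $K\times\R$ is \emph{$L$-monotone} if
\[
G(\theta',\lambda')\leq G(\theta,\lambda)\qquad\text{whenever }\lambda'\leq\lambda-L|\theta-\theta'|.
\]

\begin{lem}\label{lem:series}
Let $\varepsilon\in(0,1)$, let $\delta_{j}>0$ decrease to $0$, and let $W_{j}\colon\R\to[0,\infty)$ be convex, non-decreasing functions satisfying \eqref{eq:steep}. Let $G_{0}\colon K\times\R\to[0,\infty)$ be continuous, convex and $L$-monotone for some $L\geq0$, with $G_{0}(\cdot,0)\leq1-\varepsilon$. Given a $G_{\delta}$ set $E\subseteq K$ and $\eta>0$, there exist affine functions $\ell_{j}$ and a function $h$ on $K$ such that, with
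\[
G(\theta,\lambda)=G_{0}(\theta,\lambda)+\sum_{j=1}^{\infty}W_{j}(\lambda-\ell_{j}(\theta)),
\]
the following properties hold:
\begin{enumerate}
\item[(a)] $-\eta\sigma\leq h\leq0$, each $\ell_{j}$ is $(L+\eta)$-Lipschitz, and $\inf_{K}\ell_{j}\leq\delta_{j}$;
\item[(b)] $G(\theta,\lambda)=\infty$ for $\lambda>h(\theta)$;
\item[(c)] $G(\theta,h(\theta))\leq1$, with equality if, and only if, $\theta\in E$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step}~1. We find compact sets $Q_{n}\subseteq K$ and open sets $U_{n}\supseteq Q_{n}$, possibly empty, such that each point of $E$ lies in infinitely many $Q_{n}$, and each point of $K\setminus E$ lies in only finitely many $U_{n}$.

Write $E=K\cap\bigcap_{l}O_{l}$, where the $O_{l}$ are decreasing open subsets of $\R^{d}$ (with $d=1$ if $K=[0,1]$). On $O_{l}$ define $f_{l}(\theta)=|\theta|+1/\operatorname{dist}(\theta,\R^{d}\setminus O_{l})$, the last term being $0$ if $O_{l}=\R^{d}$. For $l,i\geq1$, consider the pair of sets
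\[
\{\theta\in K\cap O_{l}:i-1\leq f_{l}(\theta)\leq i\}\subseteq\{\theta\in O_{l}:i-2<f_{l}(\theta)<i+1\}.
\]
For fixed $l$, the compact sets on the left cover $K\cap O_{l}$. A point belongs to at most three of the open sets on the right, and to none if it is outside $O_{l}$. Any enumeration of these pairs has the required property.

We also fix a sequence $\{\theta_{n}\}\subseteq K$ that accumulates at every point of $K$, and we put $s_{n}=1-2^{-n}\varepsilon$.

\textit{Step}~2. We construct integers $0=j_{0}<j_{1}<\cdots$, positive numbers $\eta_{n}$ with $\eta_{1}=\eta/4$ and $\eta_{n+1}\leq\eta_{n}/2$, and concave functions $h_{n}$ with $h_{0}=0$. Denote $L_{n}=L+\eta_{1}+\dots+\eta_{n}$. After stage $n$, the functions $h_{n}$ and $\ell_{1},\dots,\ell_{j_{n}}$ will be $L_{n}$-Lipschitz, and
\[
G_{n}(\theta,\lambda)=G_{0}(\theta,\lambda)+\sum_{j\leq j_{n}}W_{j}(\lambda-\ell_{j}(\theta))
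\]
will satisfy $G_{n}(\theta,h_{n}(\theta))\leq s_{n}$ on $K$. This is true for $n=0$. Since $j_{n}\geq n$, we will always have
\begin{equation}
\sum_{j>j_{n}}W_{j}(-\delta_{j})\leq2^{-n-1}\varepsilon=s_{n+1}-s_{n}.\label{eq:tail}
\end{equation}

At stage $n\geq1$, put $g_{n}=h_{n-1}-\eta_{n}\sigma$. This function is strictly concave and $L_{n}$-Lipschitz. For $x\in K$, let $\tau_{x}$ be an $L_{n}$-Lipschitz affine majorant of $g_{n}$ with $\tau_{x}(x)=g_{n}(x)$. Then
\begin{equation}
0\leq\tau_{x}(\theta)-g_{n}(\theta)\leq2L_{n}|\theta-x|.\label{eq:tangent}
\end{equation}
There exists $\gamma>0$ such that
\begin{equation}
\tau_{x}-g_{n}\geq\gamma\quad\text{on }K\setminus U_{n},\qquad\text{for all }x\in Q_{n}.\label{eq:gap}
\end{equation}
To see this, take $r>0$ such that the closed balls of radius $r$ centered in $Q_{n}$ lie in $U_{n}$. If $x\in Q_{n}$, $y\in K$ and $|y-x|=r$, then
\[
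\tau_{x}(y)-g_{n}(y)\geq2g_{n}\Bigl(\frac{x+y}{2}\Bigr)-g_{n}(x)-g_{n}(y).
\]
By strict concavity and compactness, the right side has a positive lower bound $\gamma$. The convex function $\tau_{x}-g_{n}$ is non-decreasing along rays from $x$, and \eqref{eq:gap} follows.

Let $\delta=\min(\gamma,\eta_{n})/3$. By \eqref{eq:tangent}, there are points $x_{1},\dots,x_{N}\in Q_{n}$ with $\min_{i}\tau_{x_{i}}\leq g_{n}+\delta$ on $Q_{n}$; we take $N=0$ if $Q_{n}$ is empty. Choose $j'>j_{n-1}$ with $\delta_{j'}\leq\delta$. Set $j_{n}=j'+N$ and
\[
\ell_{j}=\tau_{\theta_{n}}+\delta_{j}\quad(j_{n-1}<j\leq j'),\qquad\ell_{j'+i}=\tau_{x_{i}}-2\delta\quad(1\leq i\leq N).
\]
The inequalities
\begin{equation}
\lambda-\ell_{j}(\theta)\leq-\delta_{j},\qquad\text{for }j_{n-1}<j\leq j_{n},\label{eq:small}
\end{equation}
hold whenever $\lambda\leq g_{n}(\theta)-3\delta$. By \eqref{eq:gap}, they also hold whenever $\theta\notin U_{n}$ and $\lambda\leq g_{n}(\theta)$. On the other hand, if $\theta\in Q_{n}$, then $g_{n}(\theta)-\ell_{j'+i}(\theta)\geq\delta$ for some $i$, and so $G_{n}(\theta,g_{n}(\theta))\geq1$.

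Now define
\[
h_{n}(\theta)=\max\{\lambda\leq g_{n}(\theta):G_{n}(\theta,\lambda)\leq s_{n}\}.
\]
By \eqref{eq:small}, \eqref{eq:tail} and the induction hypothesis, the value $\lambda=g_{n}(\theta)-3\delta$ belongs to this set. Hence
\begin{equation}
h_{n-1}-2\eta_{n}\sigma\leq h_{n}\leq g_{n}\leq h_{n-1}.\label{eq:hn}
\end{equation}
The function $h_{n}$ is concave, because its hypograph is the intersection of two convex sets. It is $L_{n}$-Lipschitz, because $g_{n}$ is $L_{n}$-Lipschitz and $G_{n}$ is $L_{n}$-monotone. By continuity of $G_{n}$, we have $G_{n}(\theta,h_{n}(\theta))=s_{n}$ on $Q_{n}$. Since $Q_{n}$ is compact, we can finish the stage by choosing $\eta_{n+1}\in(0,\eta_{n}/2]$ so that
\begin{equation}
G_{n}\bigl(\theta,h_{n}(\theta)-4\eta_{n+1}\sigma(\theta)\bigr)\geq s_{n-1},\qquad\text{for all }\theta\in Q_{n}.\label{eq:keep}
\end{equation}

\textit{Step}~3. By \eqref{eq:hn}, the sequences $\{h_{n}\}$ and $\{g_{n}\}$ decrease to a common limit $h$, and $h\geq h_{n}-4\eta_{n+1}\sigma$ for all $n\geq0$. Together with $\tau_{x}(x)=g_{n}(x)\leq0$, this gives (a).

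Let $\lambda>h(\theta)$, and take $n\to\infty$ along a subsequence for which $\theta_{n}\to\theta$. For $j=j_{n-1}+1$, inequality \eqref{eq:tangent} shows that $\ell_{j}(\theta)\to h(\theta)$. Thus $\lambda-\ell_{j}(\theta)\geq\delta_{j}$ for infinitely many $j$, which proves (b).

For all $\theta$ and $n$ we have $G_{n}(\theta,h(\theta))\leq s_{n}$, and hence $G(\theta,h(\theta))\leq1$. If $\theta\in E$, then \eqref{eq:keep} gives $G(\theta,h(\theta))\geq s_{n-1}$ for infinitely many $n$, so equality holds. If $\theta\notin E$, choose $n$ such that $\theta\notin U_{i}$ for all $i>n$. Then \eqref{eq:small} applies to $\lambda=h(\theta)$ at all the stages after $n$, and \eqref{eq:tail} yields
\[
G(\theta,h(\theta))\leq s_{n}+\sum_{j>j_{n}}W_{j}(-\delta_{j})\leq s_{n+1}<1.
\]
This proves (c).
\end{proof}

We explain how the lemma produces probability densities. Take a partition as in Lemma~\ref{lem:steep}(b). Let $c_{0},c_{1}$ be bounded measurable functions on $B_{0}$, with $|c_{1}-c_{0}|\leq Lu_{0}$ and $\int_{B_{0}}\varphi(c_{i})d\mu\leq1-\varepsilon$. Given a $G_{\delta}$ set $E\subseteq(0,1)$, we apply Lemma~\ref{lem:series} to $K=[0,1]$, the set $E\cup\{0,1\}$, and
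\[
G_{0}(\alpha,\lambda)=\int_{B_{0}}\varphi(\alpha c_{1}+(1-\alpha)c_{0}+\lambda u_{0})d\mu.
\]
Notice that $-2\eta<h\leq0$ on $[0,1]$. Extend $c_{i}$ by $c_{i}=w-\ell_{j}(i)u_{0}$ on $B_{j}$, for $i=0,1$ and $j\geq1$, and define
\begin{equation}
p=\varphi(c_{1}+h(1)u_{0}),\qquad q=\varphi(c_{0}+h(0)u_{0}).\label{eq:pq}
\end{equation}
Both functions have integral $1$, by property (c) at the endpoints. If they are positive, then $F_{p,q}(\alpha,\lambda)=G(\alpha,\lambda+\alpha h(1)+(1-\alpha)h(0))$, and consequently
\begin{equation}
E(p,q)=E\qquad\text{and}\qquad k_{p,q}\leq2\eta.\label{eq:result}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $\bar{p},\bar{q}\in\Pm$ and $\varepsilon\in(0,1)$. Choose an exhaustion on whose members the functions $\varphi^{-1}((1-\varepsilon)\bar{p})$, $\varphi^{-1}((1-\varepsilon)\bar{q})$ and $1/u_{0}$ are bounded. Take $\delta_{j}=1/j$, and take $B_{0}$ so large that $\bar{p}$ and $\bar{q}$ both give it mass greater than $1-\varepsilon$. On $B_{0}$ put
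\[
c_{1}=\varphi^{-1}((1-\varepsilon)\bar{p}),\qquad c_{0}=\varphi^{-1}((1-\varepsilon)\bar{q}).
\]
For all small $\eta$ we have $G_{0}(i,-2\eta)>1-2\varepsilon$, for $i=0,1$. The densities \eqref{eq:pq} are positive because $\varphi$ is, so \eqref{eq:result} holds. Moreover, $p\leq\bar{p}$ on $B_{0}$ and $\int_{B_{0}}p\,d\mu>1-2\varepsilon$. It follows that
\[
\|p-\bar{p}\|_{1}=2-2\int_{T}\min(p,\bar{p})d\mu<4\varepsilon,
\]
and likewise for $q$. This proves the first assertion.

For the second, consider
\[
\mathcal{O}_{n}=\{(p,q):F_{p,q}(\tfrac{1}{2},0)<1<F_{p,q}(\tfrac{1}{2},\tfrac{1}{n})\}.
\]
This set is dense, by the construction above with $E=\emptyset$ and $2\eta<1/n$. The quantity $1-F_{p,q}(\frac{1}{2},0)$ is the integral of the non-negative function
\[
\tfrac{1}{2}(p+q)-\varphi\bigl(\tfrac{1}{2}\varphi^{-1}(p)+\tfrac{1}{2}\varphi^{-1}(q)\bigr).
\]
Fatou's Lemma, applied along a.e.\ convergent subsequences, shows that this quantity and $F_{p,q}(\frac{1}{2},\frac{1}{n})$ are lower semicontinuous in $(p,q)$. Hence $\mathcal{O}_{n}$ is open.

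If $\mu'$ is a finite measure equivalent to $\mu$, then $p\mapsto\mu'(\{p=0\})$ is upper semicontinuous on the complete space of non-negative densities. So $\Pm$ is a $G_{\delta}$ subset of that space, and Baire's Theorem shows that $\bigcap_{n}\mathcal{O}_{n}$ is dense in $\Pm\times\Pm$. For a pair in this intersection, $k_{p,q}(\frac{1}{2})=0$, and then $k_{p,q}=0$ by concavity. Thus $m_{p,q}=F_{p,q}(\cdot,0)$ is convex, at most $1$, and less than $1$ at $\frac{1}{2}$. It is therefore less than $1$ on all of $(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
The hypotheses of (i) and (ii) exclude each other, since $\varphi(a)=0$. In case (i), which is known from \cite{Souza,VAC}, the function $F_{p,q}(\alpha,\cdot)$ is finite and continuous, and so it takes the value $1$.

In case (ii), the inequalities $\varphi^{-1}(p),\varphi^{-1}(q)>a$ give $F_{p,q}(\alpha,\lambda)=\infty$ for $\lambda>0$. Hence $k_{p,q}=0$, and $m_{p,q}=F_{p,q}(\cdot,0)$ is convex. If it attains its maximum $1$ in $(0,1)$, it is constant. This is impossible when $p\neq q$ and $\varphi$ is strictly convex on $(a,\infty)$.

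In case (iii), by Propositions~\ref{prop:basic} and~\ref{prop:dense}, it remains to realize a $G_{\delta}$ set $E$ when $a>-\infty$. There exists $\rho>0$ such that $\varphi(a+\rho u_{0})$ is integrable. Replacing $w$ by $\max(w,a+\rho u_{0})$ preserves \eqref{eq:critical}, so we may assume that $w\geq a+\rho u_{0}$. Take a partition with $\varepsilon=1/2$ and $\delta_{j}=\rho/(2j)$. On $B_{0}$ put $c_{0}=c_{1}=a+2\eta u_{0}$, where $\eta\in(0,\rho/8)$ is so small that $\int_{B_{0}}\varphi(c_{i})d\mu\leq1/2$. We can take $L=0$.

We check that the densities \eqref{eq:pq} are positive. On $B_{0}$ we have $c_{i}+h(i)u_{0}>a$, because $h>-2\eta$. For $j\geq1$, Lemma~\ref{lem:series}(a) gives $\ell_{j}\leq\rho/2+\eta$ on $[0,1]$, and so
\[
c_{i}+h(i)u_{0}\geq a+(\rho/2-3\eta)u_{0}>a\qquad\text{on }B_{j}.
\]
The conclusion follows from \eqref{eq:result}.
\end{proof}

Both alternatives in case (ii) can occur for distinct densities. If $\varphi(u)=\max(u,0)$, $u_{0}=1$ and $\mu(T)=\infty$, then $\kappa=0$ solves \eqref{eq:def} for every pair, although \eqref{eq:cond} fails. Degenerate examples of this kind have to be excluded from the equivalence in \cite[Proposition 3]{VAC}.

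Lemma~\ref{lem:series} also applies to $\varphi$-families with several parameters. For measurable functions $c\colon T\to\R$ and $v\colon T\to\R^{d}$, the natural parameter space is
\[
\Theta(c,v)=\Bigl\{\theta\in\R^{d}:\int_{T}\varphi(c+\langle\theta,v\rangle-\psi u_{0})d\mu=1\text{ for some }\psi\in\R\Bigr\}.
\]
For ordinary exponential families this set is convex. Without \eqref{eq:cond}, convexity is lost even for statistics dominated by $u_{0}$.

\begin{prop}\label{prop:family}
Assume that condition \eqref{eq:cond} fails, and let $d\geq1$. The sets $\Theta(c,v)$ with $|v|\leq u_{0}$ are exactly the $G_{\delta}$ subsets of $\R^{d}$.
\end{prop}

\begin{proof}
Put $G(\theta,\lambda)=\int_{T}\varphi(c+\langle\theta,v\rangle+\lambda u_{0})d\mu$. If $|v|\leq u_{0}$, this function is lower semicontinuous and $1$-monotone, and tends to $\infty$ with $\lambda$. If $\Theta(c,v)\neq\emptyset$, it follows that $k(\theta)=\max\{\lambda:G(\theta,\lambda)\leq1\}$ is finite and $1$-Lipschitz. Hence $\Theta(c,v)=\bigcap_{n}\{\theta:G(\theta,k(\theta))>1-1/n\}$ is a $G_{\delta}$ set.

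Conversely, let $E\subseteq\R^{d}$ be a $G_{\delta}$ set. Take a partition as in Lemma~\ref{lem:steep}(b), with $\varepsilon=1/2$ and $\delta_{j}=1/j$. On $B_{0}$ let $v=0$, and let $c$ be a constant with $\varphi(c)\mu(B_{0})\leq1/2$. Apply Lemma~\ref{lem:series} with $K=\R^{d}$, $L=0$, $\eta=1$ and $G_{0}(\theta,\lambda)=\int_{B_{0}}\varphi(c+\lambda u_{0})d\mu$. Setting $c=w-\ell_{j}(0)u_{0}$ and $v=-u_{0}\nabla\ell_{j}$ on $B_{j}$, we obtain $|v|\leq u_{0}$ and $\Theta(c,v)=E$.
\end{proof}

\subsection{Non-atomic case}

The construction above prescribes the set of orders, but not the values of the divergence. For non-atomic measures we can prescribe both.

Let $\mathcal{K}$ be the set of continuous concave functions on $[0,1]$ that vanish at $0$ and $1$. For $k\in\mathcal{K}$, let $X(k)$ be the compact set obtained by removing from $[0,1]$ all the open intervals on which $k$ is affine. It contains $0$ and $1$, and equals $[0,1]$ when $k$ is strictly concave.

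\begin{prop}\label{prop:char}
Assume that $\mu$ is non-atomic, that $\varphi$ is strictly convex on $\R$, and that condition \eqref{eq:cond} fails. For a set $E\subseteq(0,1)$ and a function $D\colon E\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] There exist distinct $p,q\in\Pm$ such that $E(p,q)=E$ and $\mathcal{D}_{\varphi}^{(\alpha)}(p\parallel q)=D(\alpha)$ for all $\alpha\in E$.
\item[(ii)] The set $E$ is a $G_{\delta}$ set, and $\alpha(1-\alpha)D(\alpha)$ extends to a function $k\in\mathcal{K}$ with $E\subseteq X(k)$.
\end{enumerate}
\end{prop}

Statement (ii) does not involve $\varphi$, $u_{0}$ or $\mu$. We deduce the proposition from a more precise result, in which the missing mass is also prescribed.

\begin{prop}\label{prop:mass}
Assume that $\mu$ is non-atomic, that $\varphi>0$, and that condition \eqref{eq:cond} fails. Let $k\in\mathcal{K}$, and let $m\colon X(k)\to(0,1]$ be lower semicontinuous, with $m(0)=m(1)=1$. Then there exist $p,q\in\Pm$ such that $k_{p,q}=k$ on $[0,1]$ and $m_{p,q}=m$ on $X(k)$.
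\end{prop}

The proof uses three lemmas. The first is a variant of Borel's lemma on the growth of increasing functions \cite[Lemma 2.4]{Hayman}.

\begin{lem}\label{lem:borel}
Let $W\colon\R\to(0,\infty)$ be an increasing bijection, let $\delta,M>0$, and let $N\geq1$ be an integer. Suppose that $W(-\delta)\leq M$ and $W(\delta)\geq2^{N}M$. Then there exist $z\in\R$ and $s\in(0,4\delta]$ such that
\[
W(z)\geq M,\qquad W(z-s)=2^{-N}W(z),\qquad W\Bigl(z+\frac{s}{2N}\Bigr)\leq2W(z).
\]
\end{lem}

\begin{proof}
Define $z_{i}$ by $W(z_{i})=2^{i}M$, for $i\geq0$. Then $z_{N}-z_{0}\leq2\delta$ and $z_{i}\uparrow\infty$. Let $n\geq N$, and suppose that
\begin{equation}
z_{i+1}-z_{i}<\frac{z_{i}-z_{i-N}}{2N}\label{eq:borel}
\end{equation}
for all $i$ with $N\leq i<n$. When we add these inequalities, each gap between consecutive points appears at most $N$ times on the right. Hence $z_{n}-z_{N}\leq(z_{n}-z_{0})/2$, which gives $z_{n}-z_{0}\leq4\delta$. Since $z_{n}\to\infty$, there is a first index $n\geq N$ at which \eqref{eq:borel} fails, and it satisfies $z_{n}-z_{0}\leq4\delta$. Take $z=z_{n}$ and $s=z_{n}-z_{n-N}$.
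\end{proof}

\begin{lem}\label{lem:line}
Let $k\in\mathcal{K}$, $x\in X(k)$, $r>0$ and $\beta\in(0,1)$. For every sufficiently small $s>0$, there is an affine function $\ell$ with $\ell(x)=k(x)$ such that $k-\ell\leq\beta s$ on $[0,1]$, and $k(\alpha)-\ell(\alpha)\leq-s$ for $|\alpha-x|\geq r$.
\end{lem}

\begin{proof}
If $x=0$, the continuity of $k$ allows us to take $\ell(\alpha)=b\alpha$ with $b$ large. The case $x=1$ is symmetric.

Otherwise, let $\tau$ be a supporting line of $k$ at $x$. Since $x\in X(k)$, the point $x$ is not interior to the interval $\{k=\tau\}$. By symmetry, we may assume that $k<\tau$ on $(x,1]$. Put $\ell(\alpha)=\tau(\alpha)-s(\alpha-x)/r$. Then $k(\alpha)-\ell(\alpha)\leq s(\alpha-x)/r$, which gives the required bounds for $\alpha\leq x+\beta r$. For $\alpha\geq x+\beta r$, the difference $k-\tau$ has a negative upper bound independent of $s$. Hence $k-\ell\leq-s$ there, if $s$ is small.
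\end{proof}

Under the assumptions of Proposition~\ref{prop:mass}, fix $w$ satisfying \eqref{eq:critical} and write $X=X(k)$. A \emph{block} is a tame set $B$ together with a measurable assignment $t\mapsto\ell_{t}$ of affine functions to its points, which takes finitely many values. The \emph{trace} of the block is the continuous function
\[
g(\alpha)=\int_{B}\varphi\bigl(w(t)+(k(\alpha)-\ell_{t}(\alpha))u_{0}(t)\bigr)d\mu(t),\qquad\alpha\in X.
\]

\begin{lem}\label{lem:approx}
Let $A$ be a tame set. Every non-negative continuous function on $X$ is a uniform limit of traces of blocks disjoint from $A$.
\end{lem}

\begin{proof}
Let $\mathcal{C}$ be the uniform closure of the set of these traces. It contains $0$, the trace of the empty block. We first check that $\mathcal{C}$ is convex. Consider two blocks $B$ and $B'$, with integrands $H(t,\alpha)$ and $H'(t,\alpha)$ extended by zero to $R=B\cup B'$. For each measurable $S\subseteq R$, the function
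\[
\alpha\mapsto\int_{S}H(\cdot,\alpha)d\mu+\int_{R\setminus S}H'(\cdot,\alpha)d\mu
\]
is a trace, and these functions are equicontinuous because $R$ is tame. Lyapunov's Theorem states that a finite non-atomic measure with values in $\R^{n}$ has convex range \cite[Theorem 5.5]{Rudin}. Applied to the indefinite integrals of $(H-H')(\cdot,\alpha)$, it gives a set $S$ for which the function above agrees with the average of the two traces at any prescribed finite set of points. By equicontinuity, the average belongs to $\mathcal{C}$. Since $\mathcal{C}$ is closed, it is convex.

Suppose that a continuous function $f\geq0$ is not in $\mathcal{C}$. By the Hahn--Banach and Riesz Theorems, there is a finite signed Borel measure $\nu$ on $X$ such that
\begin{equation}
\sup_{g\in\mathcal{C}}\int_{X}g\,d\nu<\int_{X}f\,d\nu.\label{eq:separate}
\end{equation}
Its positive part $\nu^{+}$ is not zero, since $0\in\mathcal{C}$. We regard $\nu$ as a measure on $[0,1]$, and we reach a contradiction by showing that the supremum is infinite.

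\textit{Case}~1. The measure $\nu^{+}$ has no atoms. Let $X_{0}$ be the set of points of $X\cap(0,1)$ that lie in no non-degenerate interval on which $k$ is affine. The set $X\setminus X_{0}$ consists of $0$, $1$ and endpoints of maximal intervals of this kind, so it is countable. By regularity, there are a compact set $Y\subseteq X_{0}$ with $\nu^{+}(Y)>0=\nu^{-}(Y)$, and an open set $V$ with $Y\subseteq V\subseteq(0,1)$ and $4\nu^{-}(V)<\nu^{+}(Y)$. We claim that, for some $x\in Y$,
\begin{equation}
\nu^{+}(I)>2\nu^{-}(I),\qquad\text{for every open interval }I\text{ with }x\in I\subseteq V.\label{eq:point}
\end{equation}
Otherwise $Y$ is covered by finitely many open intervals $I\subseteq V$ with $\nu^{+}(I)\leq2\nu^{-}(I)$. In a minimal subcover no point belongs to three intervals. This gives $\nu^{+}(Y)\leq4\nu^{-}(V)$, which is false.

Let $\tau$ be a supporting line of $k$ at $x$. The convex function $\tau-k$ vanishes only at $x$, so $\{\tau-k<3\delta\}\subseteq V$ for some $\delta>0$. Put $J=\{\tau-k<\delta\}$. By \eqref{eq:point}, we have $\nu^{+}(J)>0$. Given $M>1$, take $B$ as in Lemma~\ref{lem:steep}(a), and consider
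\[
g=W_{B}(k-\tau+2\delta),
\]
whose restriction to $X$ is a trace. For $y\geq1$, the set $\{g>y\}$ is either empty or an open interval that contains $x$ and lies in $V$. For $1\leq y<M$ it contains $J$. Using \eqref{eq:point}, we get
\[
\int g\,d\nu=\int_{0}^{\infty}\nu(\{g>y\})dy\geq-|\nu|(X)+\tfrac{1}{2}(M-1)\nu^{+}(J).
\]
The right side tends to $\infty$ with $M$.

\textit{Case}~2. The measure $\nu^{+}$ has an atom $x$. We may assume that $\nu(\{x\})=1$. Choose $r>0$ and an integer $N\geq1$ such that
\[
|\nu|(\{\alpha:0<|\alpha-x|<r\})\leq\tfrac{1}{8}\qquad\text{and}\qquad2^{-N}|\nu|(X)\leq\tfrac{1}{4}.
\]
Let $\delta>0$ be such that Lemma~\ref{lem:line}, with $\beta=1/(2N)$, applies to all $s\in(0,4\delta]$. Given $M>1$, Lemma~\ref{lem:steep}(a) provides a tame set $B$, disjoint from $A$, with $W_{B}(-\delta)\leq1$ and $W_{B}(\delta)\geq2^{N}M$. Since $\varphi>0$, the function $W_{B}$ is an increasing bijection onto $(0,\infty)$. Take $z$ and $s$ from Lemma~\ref{lem:borel}, and then $\ell$ from Lemma~\ref{lem:line}. The trace $g=W_{B}(z+k-\ell)$ satisfies $g(x)\geq M$ and $g\leq2g(x)$, and also $g(\alpha)\leq2^{-N}g(x)$ for $|\alpha-x|\geq r$. Therefore
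\[
\int g\,d\nu\geq g(x)\bigl(1-\tfrac{1}{4}-\tfrac{1}{4}\bigr)\geq\frac{M}{2}.
\]
As $M$ is arbitrary, this again contradicts \eqref{eq:separate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Since $m$ is positive and lower semicontinuous on the compact set $X$, there are continuous functions $0<f_{1}<f_{2}<\cdots$ on $X$ that converge pointwise to $m$. Fix an exhaustion $\{A_{n}\}$ and a dense sequence $\{\alpha_{n}\}$ in $(0,1)$. Let $\tau_{n}$ be a supporting line of $k$ at $\alpha_{n}$.

Starting from the empty block $S_{0}$, with trace $g_{0}=0$, we construct blocks $S_{n}\supseteq A_{n}$, each extending the previous one, whose traces satisfy $f_{n}<g_{n}<f_{n+1}$ for $n\geq1$. Given $S_{n-1}$, we have $g_{n-1}+2/M<f_{n}$ for some $M\geq1$. We enlarge the block three times.

First, by Lemma~\ref{lem:steep}(a), we take a tame set $B_{n}$ disjoint from $S_{n-1}$, with $W_{B_{n}}(-1/n)\leq1/M$ and $W_{B_{n}}(1/n)\geq1$. On it we put $\ell_{t}=\tau_{n}+1/n$, which adds at most $1/M$ to the trace. Second, on $A_{n}\setminus(S_{n-1}\cup B_{n})$ we let $\ell_{t}$ be a constant so large that at most $1/M$ more is added. The resulting trace $g$ is still less than $f_{n}$. Third, by Lemma~\ref{lem:approx}, we add a disjoint block whose trace differs from $\frac{1}{2}(f_{n}+f_{n+1})-g$ by less than $\frac{1}{2}\min_{X}(f_{n+1}-f_{n})$. This gives $S_{n}$.

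Now $\ell_{t}$ is defined for all $t\in T$. Put
\[
p(t)=\varphi(w(t)-\ell_{t}(1)u_{0}(t)),\qquad q(t)=\varphi(w(t)-\ell_{t}(0)u_{0}(t)),
\]
and
\[
F(\alpha,\lambda)=\int_{T}\varphi\bigl(w(t)+(\lambda-\ell_{t}(\alpha))u_{0}(t)\bigr)d\mu(t).
\]
By the Monotone Convergence Theorem, $F(\alpha,k(\alpha))=m(\alpha)$ on $X$. The values $\alpha=1$ and $\alpha=0$ show that $p,q\in\Pm$, and then $F=F_{p,q}$. Each point outside $X$ lies in an interval with endpoints in $X$ on which $k$ is affine. By convexity of $F$, we conclude that $F(\alpha,k(\alpha))\leq1$ on all of $[0,1]$.

Finally, let $\alpha\in(0,1)$ and $\lambda>k(\alpha)$. Along a subsequence with $\alpha_{n}\to\alpha$, the slopes of $\tau_{n}$ are bounded, and $\tau_{n}(\alpha)\to k(\alpha)$. Thus $\lambda-\tau_{n}(\alpha)-1/n\geq1/n$ for infinitely many $n$, and each of the corresponding sets $B_{n}$ contributes at least $1$ to $F(\alpha,\lambda)$. Hence $F(\alpha,\lambda)=\infty$. It follows that $k_{p,q}=k$, and that $m_{p,q}=m$ on $X$.
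\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
We first show that
\begin{equation}
E(p,q)\subseteq X(k_{p,q}),\qquad\text{whenever }p\neq q.\label{eq:extreme}
\end{equation}
Suppose that $k_{p,q}$ is affine, with slope $b$, on an open interval $J$. On $J$, the argument of $\varphi$ in the integral defining $m_{p,q}$ is affine in $\alpha$, with slope $\varphi^{-1}(p)-\varphi^{-1}(q)+bu_{0}$. If this slope vanished a.e., we would have $p\geq q$ a.e.\ or $p\leq q$ a.e., and so $p=q$. Hence $m_{p,q}$ is strictly convex on $J$. Being at most $1$, it is less than $1$ on $J$. This proves \eqref{eq:extreme}, which together with Proposition~\ref{prop:basic} shows that (i) implies (ii).

Assume (ii). If $E\neq\emptyset$, then $k\neq0$, because $X(0)=\{0,1\}$. If $E=\emptyset$, we may take $k(\alpha)=\alpha(1-\alpha)$. Write $E\cup\{0,1\}=\bigcap_{n\geq1}O_{n}$ with $O_{n}$ open, and define on $X(k)$ the lower semicontinuous function
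\[
m=\frac{1}{2}+\sum_{n=1}^{\infty}2^{-n-1}\chi_{O_{n}}.
\]
A strictly convex deformed exponential is positive, so Proposition~\ref{prop:mass} applies. The densities it provides are distinct, since $k_{p,p}=0\neq k$. By \eqref{eq:extreme} and the choice of $m$, we have $E(p,q)=E$, and $\kappa=k$ on this set.
\end{proof}

\begin{example}\label{exa:constant}
Let $\mu$ be non-atomic, let $\varphi$ be the first function of Example~\ref{exa:fail}(a), and let $u_{0}$ be arbitrary. For any $b>0$, the choice $k(\alpha)=b\alpha(1-\alpha)$ gives a pair whose divergence equals $b$ at every order in $(0,1)$. It gives another pair whose divergence equals $b$ at the irrational orders and does not exist at the rational ones. A strictly concave $k\in\mathcal{K}$ with a corner at each rational point gives a divergence that exists on $(0,1)$ and is not differentiable at any rational order.
\end{example}

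\subsection{Purely atomic case}

Now let $\mu$ be the counting measure on $\mathbb{N}$. By \cite[Proposition 11]{VAC}, every deformed exponential admits a sequence $u_{0}$ in case (i) of Proposition~\ref{prop:tri}. That proposition also describes what happens for all the other sequences. In particular, suppose that $\varphi$ is positive, or strictly convex on $(a,\infty)$. Then \eqref{eq:cond} is necessary for the divergence of a fixed order to exist for all pairs. In \cite{VAC}, necessity was considered only for non-atomic measures.

The values of the divergence, however, can be more restricted than in Proposition~\ref{prop:char}.

\begin{prop}\label{prop:atomic}
Let $\mu$ be the counting measure on $\mathbb{N}=\{1,2,\dots\}$, let $\varphi=\exp$, and let $u_{0,i}=i^{4}$. Then every $G_{\delta}$ subset of $(0,1)$ has the form $E(p,q)$. On the other hand, for all $p,q\in\Pm$ and $b>0$, the set
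\[
Z=\{\alpha\in E(p,q):\mathcal{D}_{\varphi}^{(\alpha)}(p\parallel q)=b\}
\]
has Lebesgue measure at most $\frac{\pi^{2}}{6}\sqrt{\pi/b}$.
\end{prop}

\begin{proof}
The sequence $c_{i}=-i^{4}$ violates \eqref{eq:cond}, so the first assertion follows from Proposition~\ref{prop:tri}. For $\alpha\in Z$ we have $\sum_{i}f_{i}(\alpha)=1$, where
\[
f_{i}(\alpha)=p_{i}^{\alpha}q_{i}^{1-\alpha}e^{bi^{4}\alpha(1-\alpha)}=H_{i}e^{-bi^{4}(\alpha-x_{i})^{2}}
\]
for suitable $H_{i}>0$ and $x_{i}\in\R$. The subset of $\R$ on which $f_{i}\leq1$ contains $Z$, and has the form $\{|\alpha-x_{i}|\geq r_{i}\}$ with $r_{i}\geq0$. For $y\geq0$ we have $f_{i}(x_{i}\pm(r_{i}+y))\leq e^{-bi^{4}y^{2}}$. Consequently, the measure of $Z$ is
\[
\sum_{i=1}^{\infty}\int_{Z}f_{i}(\alpha)d\alpha\leq\sum_{i=1}^{\infty}2\int_{0}^{\infty}e^{-bi^{4}y^{2}}dy=\sqrt{\frac{\pi}{b}}\sum_{i=1}^{\infty}\frac{1}{i^{2}}.\qedhere
\]
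\end{proof}

For $b\geq9$ the bound is less than $1$, so the constant function of Example~\ref{exa:constant} does not occur. Thus non-atomicity cannot be omitted from Propositions~\ref{prop:char} and~\ref{prop:mass}.

\section{Conclusions}

We determined the possible sets of orders in $(0,1)$ at which the generalized R\'{e}nyi divergence between two distributions exists, for every deformed exponential, every $u_{0}$ and every $\sigma$-finite measure. There is no intermediate behavior: either existence is independent of the order for every pair, or every $G_{\delta}$ set occurs. When condition \eqref{eq:cond} fails for a non-atomic measure and a strictly convex deformed exponential, we also found all the functions of the order that arise, and the answer does not depend on the deformation. We have not characterized these functions for atomic measures, where Proposition~\ref{prop:atomic} shows that further restrictions can appear.

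For applications in which \eqref{eq:cond} is not available, existence of the divergence at one order should not be taken to imply existence at nearby orders or for nearby distributions. The quantity $k_{p,q}(\alpha)/(\alpha(1-\alpha))$ is always defined, is continuous in $\alpha\in(0,1)$, and agrees with the divergence wherever the latter exists. At the remaining orders, it corresponds to a density of total mass less than $1$.

\begin{thebibliography}{99}

\bibitem{Renyi}
A.~R\'{e}nyi, On measures of entropy and information, in: Proc. 4th Berkeley Sympos. Math. Statist. and Prob., Vol.~I, Univ. California Press, Berkeley, 1961, pp. 547--561.

\bibitem{Erven}
T.~van Erven, P.~Harremo\"{e}s, R\'{e}nyi divergence and Kullback--Leibler divergence, IEEE Trans. Inform. Theory 60~(7) (2014) 3797--3820.

\bibitem{Naudts}
J.~Naudts, Deformed exponentials and logarithms in generalized thermostatistics, Physica A 316 (2002) 323--334.

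\bibitem{VC}
R.~F. Vigelis, C.~C. Cavalcante, On $\varphi$-families of probability distributions, J. Theoret. Probab. 26~(3) (2013) 870--884.

\bibitem{Souza}
D.~C. de~Souza, R.~F. Vigelis, C.~C. Cavalcante, Geometry induced by a generalization of R\'{e}nyi divergence, Entropy 18~(11) (2016) 407.

\bibitem{VAC}
R.~F. Vigelis, L.~H.~F. de~Andrade, C.~C. Cavalcante, Conditions for the existence of a generalization of R\'{e}nyi divergence, arXiv:2008.04466 (2020).

\bibitem{AVVC}
L.~H.~F. de~Andrade, R.~F. Vigelis, F.~L.~J. Vieira, C.~C. Cavalcante, Normalization and $\varphi$-function: definition and consequences, in: Geometric Science of Information, Lecture Notes in Computer Science, Vol. 10589, Springer, 2017.

\bibitem{MP}
L.~Montrucchio, G.~Pistone, A class of non-parametric deformed exponential statistical models, arXiv:1709.01430 (2017).

\bibitem{MT}
H.~Matsuzoe, A.~Takatsu, Divergence and deformed exponential family, arXiv:2512.21532 (2025).

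\bibitem{CM}
I.~Csisz\'{a}r, F.~Mat\'{u}\v{s}, Generalized minimizers of convex integral functionals, Bregman distance, Pythagorean identities, arXiv:1202.0666 (2012).

\bibitem{Sarig}
O.~Sarig, Phase transitions for countable Markov shifts, Comm. Math. Phys. 217~(3) (2001) 555--577.

\bibitem{KQ}
T.~Kucherenko, A.~Quas, Flexibility of the pressure function, Comm. Math. Phys. 395 (2022) 1431--1461.

\bibitem{Hayman}
W.~K. Hayman, Meromorphic Functions, Clarendon Press, Oxford, 1964.

\bibitem{Rudin}
W.~Rudin, Functional Analysis, 2nd Edition, McGraw-Hill, New York, 1991.

\end{thebibliography}

\end{document}
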